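# THE WORST-CASE SENSITIVITY OF AN OPTIMAL SEARCH PLAN TO THE TOTAL EFFORT UNDER DOUBLE LAYERS OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how fast an optimal search plan can change with the total amount of effort when effort is also limited at each time. The target is a Markov chain on $K$ cells and $T$ times. Effort has unit cost and no pointwise upper bound, and detection is exponential with the same rate in all cells. Without the limits at each time, optimal plans can be chosen 1-Lipschitz in the total, in the maximum norm. With two cells they can be chosen nondecreasing. With both layers of constraints and $K,T\ge3$, the worst Lipschitz constant lies between $(K-1)^{T-2}/K$ and $(T+2)(K-1)^T$. With four cells, almost all the effort of one time can pass between two cells exponentially often while the total grows by one unit. With a larger fixed number of cells, it is NP-hard to tell whether a given point receives substantial effort for some total in a given interval.

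## 1. Introduction

In Koopman's search problem for a stationary target[10], the optimal effort in each cell is a nondecreasing function of the total effort $M$. A searcher who is granted more effort simply adds it to the old plan (see Stone[13]). Brown[2] and Washburn[14] treated a moving target with a limit on the effort at each time. Hohzaki and Iida[7] imposed both kinds of limits. They studied the monotone relation between $M$ and its Lagrange multiplier $\lambda$, and based their total amount-completion method on it.

We ask how far this good behavior extends from the multiplier to the plan itself. We take the search model of [7] with a Markovian target and a common detectability. It extends well if there are no local limits or only two cells. Otherwise the sensitivity of the plan can grow exponentially with the horizon, and we show that the base of the exponential is exactly $K-1$. To our knowledge, neither the lower bound nor the matching upper bound was known.

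The closest earlier results concern other parametric problems. Gärtner, Jaggi and Maria[5] and Mairal and Yu[11] constructed quadratic programs whose solution paths have exponentially many pieces. They choose their coefficient matrices freely and count pieces. Here all costs and detection rates equal one, the number of cells is fixed, and we measure how far the solution moves. For separable convex network flows, the ripple theorem of Granot and Veinott[6] limits the effect of a perturbation. It does not apply directly here, because the detection probability is not separable.

Several ideas are borrowed. Weighted least-squares solutions are known to be convex combinations of basic solutions (Ben-Tal and Teboulle[1]). A binding local limit equalizes the probabilities of several cells, and Itai[8] showed that such equal-flow conditions let networks express general linear programs. Repeated folding goes back to Klee and Minty[9]. Disser and Skutella[3] used exponentially long paths to encode NP-hard problems.

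Section 2 states the model. Section 3 represents the derivative of the optimal plan by an electrical network. Section 4 proves the upper and lower bounds, and Section 5 constructs the examples with large oscillations.

## 2. Description and Formulation of the Problem

- (AS1) The cells are $\mathbf K=\{1,\dots,K\}$ with $K\ge2$, and the times are $\mathbf T=\{1,\dots,T\}$. A pair $a=(i,t)$ is called a point. The target's path $X\in\mathbf K^T$ is a Markov chain with law $\pi$. Its transition probabilities may depend on time.
- (AS2) A plan $\varphi$ puts effort $\varphi(i,t)\ge0$ on each point. The effort at time $t$ is limited by $\Phi(t)\in(0,\infty]$. The total is limited by a finite $M$ with $0\le M\le\bar\Phi\equiv\sum_t\Phi(t)$.
- (AS3) A target on path $\omega$ escapes detection with probability $e^{-\varphi[\omega]}$, where $\varphi[\omega]\equiv\sum_t\varphi(\omega(t),t)$.

Any common detectability is reduced to (AS3) by a change of unit. The problem is

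$$P_M:\quad \min_{\varphi\ge0}\ Q(\varphi)\equiv\sum_\omega\pi(\omega)e^{-\varphi[\omega]}\tag{1}$$

s.t.

$$\sum_i\varphi(i,t)\le\Phi(t)\quad(t\in\mathbf T),\qquad \sum_{i,t}\varphi(i,t)\le M.\tag{2}$$

An *optimal family* is a choice of an optimal plan $\varphi_M$ for every $M$. It is $L$-Lipschitz if $\|\varphi_M-\varphi_{M'}\|_\infty\le L|M-M'|$ for all $M,M'$. Let $\Lambda(K,T)$ be the infimum of those $L$ for which every instance with $K$ cells and $T$ times has an $L$-Lipschitz optimal family.

A time is *saturated* if its local limit is attained. A target is *positive* if every path has positive probability. Any law proportional to $w_0(\omega(1))\prod_{t<T}w_t(\omega(t),\omega(t+1))$ with positive weights is a positive Markov chain. Its transition probabilities are obtained by a backward recursion.

## 3. Variation of the Optimal Plan

### 3.1 The direction of a plan

Let the target be positive. Given $\varphi$, the *posterior* law $\pi(\omega)e^{-\varphi[\omega]}/Q(\varphi)$ is again a positive Markov chain. Probabilities and moments in this section refer to it. Let $I_a$ indicate that the target visits $a$, and put $y_a=\mathrm E I_a$.

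We have $\partial\log Q/\partial\varphi(a)=-y_a$, and the derivative of $y_a$ along a vector $d$ is $-\mathrm{Cov}(I_a,d[X])$. Hence the second derivative of $\log Q$ along $d$ is $\mathrm{Var}\,d[X]$. It vanishes only if $d$ is *flat*, which means that $d(i,t)$ does not depend on $i$.

An optimal plan spends exactly $M$. By the Kuhn-Tucker conditions, a feasible plan with total $M$ is optimal if and only if there are numbers $0\le\eta\le\eta_t$ such that

$$y_{(i,t)}\le\eta_t,\ \text{ with equality if }\varphi(i,t)>0;\qquad \eta_t=\eta\ \text{ if $t$ is not saturated.}\tag{3}$$

In the notation of [7], $\eta=\lambda/Q$ and $\eta_t=(\lambda+\nu_t)/Q$. As in any convex program, multipliers that fit one optimal plan fit all of them.

If some time is unsaturated, then $\eta\ge1/K$. If $\eta>1/K$, every optimal plan leaves a cell unsearched at each time. The optimal plan is then unique, because two optimal plans differ by a flat vector.

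Call an optimal plan *regular* if $\eta>1/K$ and it puts some effort on an unsaturated time. Let $F$ be its support and $S$ its set of saturated times. Divide $F$ into *groups*: $G_t$ consists of the points at time $t\in S$, and $G_0$ of all the remaining points. With $\eta_0\equiv\eta$, we have $y_a=\eta_k$ on $G_k$.

For $M'$ near $M$, consider the following system in $\psi$:

$$\psi=0\text{ off }F,\quad \sum_i\psi(i,t)=\Phi(t)\ \ (t\in S),\quad \sum_a\psi(a)=M',\quad y(\psi)\text{ is constant on each group.}\tag{4}$$

It says that $\log Q$ is stationary on an affine space. Since $F$ omits a cell at each time, the Hessian is positive definite on vectors supported by $F$. The implicit function theorem gives a locally unique smooth solution $\psi(M')$. We call its derivative $d$ at $M$ the *direction* of the plan. It satisfies

$$d=0\text{ off }F,\qquad \sum_{a\in G_0}d(a)=1,\qquad \sum_{a\in G_t}d(a)=0\quad(t\in S).\tag{5}$$

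Also, $\mathrm{Cov}(I_a,d[X])$ is constant on each group. Thus $d$ is the unique minimizer of $\mathrm{Var}\,d[X]$ under (5).

**Lemma 1** *Fix $K$, $T$, the local limits and $L\ge1$. Suppose that $\|d\|_\infty\le L$ for all regular plans of all positive targets. Then every target has an $L$-Lipschitz optimal family. If moreover $d\ge0$ always holds, the family can be chosen nondecreasing.*

**Proof:** First let the target be positive. Condition (3) can be met with $\eta=1/K$ exactly when effort goes only to most probable cells and $y$ is uniform at all unsaturated times. The totals at which this happens form a closed set, which contains $\bar\Phi$ if $\bar\Phi<\infty$. Let $M_0$ be its least element, or $\infty$ if it is empty. For $M<M_0$ we have $\eta>1/K$. There $\varphi_M$ is unique, and hence continuous in $M$.

Let $M<M_0$, and let distinct totals $M_n$ tend to $M$. After passing to a subsequence, the plans $\varphi_{M_n}$ share the same $F$ and $S$. They are regular, since otherwise every $M_n$ would equal $\sum_{t\in S}\Phi(t)$. By continuity, $\varphi_M$ also solves (4) for this $F$ and $S$. So $\varphi_M$ and all $\varphi_{M_n}$ with large $n$ lie on one smooth solution curve. The quotients $(\varphi_{M_n}-\varphi_M)/(M_n-M)$ therefore have the same limit as the directions at $M_n$.

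It follows that all Dini derivatives of each coordinate lie in $[-L,L]$, or in $[0,L]$ in the second case. This proves the assertion on $[0,M_0)$.

If $M_0<\infty$, extend the family to $M_0$ by continuity, taking $\varphi_0=0$ if $M_0=0$. The resulting plan is optimal, so it satisfies (3) with $\eta=1/K$. Adding equal amounts to all cells of an unsaturated time leaves the posterior unchanged and preserves (3). We complete the family by filling these times one after another.

Finally, any Markovian target is a limit of positive ones. Their families vanish at $M=0$ and are $L$-Lipschitz. By the Arzelà-Ascoli theorem a subsequence converges locally uniformly, and the limit is an optimal family with the required properties. **Q.E.D.**

### 3.2 Relation between the direction and an electrical network

Fix a regular plan with direction $d$, and put $Z=d[X]$. For $a\in G_k$, the number

$$r_k\equiv\mathrm E[Z\mid a]-\mathrm EZ=\mathrm{Cov}(I_a,Z)/\eta_k$$

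depends only on $k$. Here conditioning on $a$ means conditioning on $I_a=1$.

**Lemma 2** *We have $\mathrm EZ=\eta$, $\ 0\le r_0\le1-\eta$, and $|r_k|\le1$ for every group.*

**Proof:** By (5),
$$\mathrm EZ=\sum_ad(a)y_a=\eta,\qquad \mathrm{Var}\,Z=\sum_ad(a)\,\mathrm{Cov}(I_a,Z)=\eta r_0 .$$
The unit vector of a point of $G_0$ satisfies (5), so $\mathrm{Var}\,Z\le\eta(1-\eta)$. This bounds $r_0$. The Cauchy-Schwarz inequality and $\eta\le\eta_k$ give $|r_k|\le\sqrt{\eta_k\eta}/\eta_k\le1$. **Q.E.D.**

Add an initial point $o$ at time $0$ and a final point $z$ at time $T+1$. Both are visited with probability one, and $d$ vanishes on both. For $a,b\in F\cup\{o,z\}$ with $a$ earlier than $b$, let $p_{ab}$ be the probability of visiting $a$ and $b$ but no point of $F$ between them. It is positive, because $F$ omits a cell at each time.

Form a network with nodes $a^+$ for $a\in F\cup\{o\}$ and $b^-$ for $b\in F\cup\{z\}$. Whenever $a$ is earlier than $b$, join $a^+$ to $b^-$ by an edge of conductance $p_{ab}$. The network is connected. For a potential $v$ on the nodes, let $\mathcal Lv$ denote the net current leaving each node.

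**Lemma 3** *For every real $c$ there is a potential $v$ with $v(o^+)=0$ and $v(z^-)=c$ such that*

$$\mathcal Lv(a^+)=y_a(\mathrm E[Z\mid a]-c),\qquad \mathcal Lv(b^-)=-y_b(\mathrm E[Z\mid b]-c)\tag{6}$$

*at all nodes, and*

$$v(a^+)-v(a^-)=d(a)+\mathrm E[Z\mid a]-c,\qquad a\in F.\tag{7}$$

**Proof:** Given a visit to $a$, let $A_a$ be the expected sum of $d$ along the path up to and including $a$. Let $B_a$ be the expected sum from $a$ onward, including $a$. Put $v(a^+)=A_a$ and $v(b^-)=c-B_b$. Since $\mathrm E[Z\mid a]=A_a+B_a-d(a)$, we obtain (7).

By the Markov property, the conditional mean of $Z-c$ on the event defining $p_{ab}$ is
$$A_a+B_b-c=v(a^+)-v(b^-).$$
For fixed $a$ these events partition $\{I_a=1\}$, and for fixed $b$ they partition $\{I_b=1\}$. Summation gives (6). **Q.E.D.**

## 4. Bounds on the Sensitivity

### 4.1 Two stable cases

**Theorem 1**

- (i) *If $\Phi(t)=\infty$ for all $t$, there is a 1-Lipschitz optimal family.*
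- (ii) *If $K=2$, then for any local limits there is a nondecreasing 1-Lipschitz optimal family.*

**Proof:** By Lemma 1 it suffices to examine directions.

(i) The only group is $G_0$. Take $c=\eta+r_0$, which lies in $[0,1]$ by Lemma 2. By (6), $v$ is harmonic except at $o^+$ and $z^-$. The maximum principle gives $0\le v\le c$. Then (7) gives $|d(a)|\le c\le1$.

(ii) The set $F$ has at most one point at each time, so $d$ vanishes at saturated times. List $G_0$ in time order as $a_1,\dots,a_n$. The indicators $I_{a_j}$ form a two-state Markov chain and have equal variances. Let $\rho_j\in(-1,1)$ be the correlation of $I_{a_j}$ and $I_{a_{j+1}}$, and set $\rho_0=\rho_n=0$.

The correlation matrix $R$ has entries $\rho_j\cdots\rho_{k-1}$ for $j<k$. Its inverse is tridiagonal, with

$$(R^{-1})_{jj}=\frac1{1-\rho_{j-1}^2}+\frac1{1-\rho_j^2}-1,\qquad (R^{-1})_{j,j+1}=\frac{-\rho_j}{1-\rho_j^2}.$$

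The minimizer of the variance under (5) is proportional to the vector of row sums of $R^{-1}$. These sums are

$$\frac{1-\rho_{j-1}\rho_j}{(1+\rho_{j-1})(1+\rho_j)}>0 .$$

Hence $d\ge0$, and its entries add up to one. **Q.E.D.**

The last calculation is an instance of the positive cone condition of Efron et al.[4].

### 4.2 An upper bound for double layers

The next bound does not depend on the transition probabilities or on the limits.

**Theorem 2** *For $K\ge3$, $\ \Lambda(K,T)\le(T+2)(K-1)^T$.*

**Proof:** Take a regular plan and apply Lemma 3 with $c=\mathrm EZ$. Writing $e$ for unit vectors, let $\chi_k=\sum_{a\in G_k}(e_{a^+}-e_{a^-})$. By (5)-(7),

$$\mathcal Lv=\sum_k\eta_kr_k\chi_k,\qquad \beta_k\equiv\chi_k\cdot v=\begin{cases}1+|G_0|r_0,&k=0,\\ |G_k|r_k,&k\in S.\end{cases}\tag{8}$$

Let $V$ be the set of potentials $u$ that satisfy the following conditions:

- $u(o^+)=0$, and $\chi_k\cdot u=\beta_k$ for all $k$;
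- on every edge, the difference of $u$ is zero or has the same sign as the difference of $v$.

This is a polyhedron containing $v$. We claim that it is bounded. If $w$ is a recession direction, then $\chi_k\cdot w=0$ for all $k$. So by (8),

$$\sum_{a,b}p_{ab}\,\bigl(v(a^+)-v(b^-)\bigr)\bigl(w(a^+)-w(b^-)\bigr)=w\cdot\mathcal Lv=0.$$

All terms are nonnegative. Thus $w$ has zero difference wherever $v$ has nonzero difference. On the other edges it has zero difference by the definition of $V$. Connectivity and $w(o^+)=0$ give $w=0$. Therefore $v$ is a convex combination of vertices of $V$.

The vectors $\chi_k$ and $e_{o^+}$ are linearly independent. Hence a vertex $u$ solves a nonsingular square system whose matrix $D$ has as rows all the $\chi_k$, the vector $e_{o^+}$, and some edge vectors $e_{a^+}-e_{b^-}$. Only the rows $\chi_k$ can have nonzero right-hand sides. For $a\in F$, Cramer's rule gives

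$$u(a^+)-u(a^-)=\sum_k\beta_k\frac{\det D_k}{\det D},$$

where $D_k$ is $D$ with the row $\chi_k$ replaced by $e_{a^+}-e_{a^-}$.

Since $D$ is integral, $|\det D|\ge1$. Expand $\det D_k$ linearly in each remaining row $\chi_l$. This gives $\prod_{l\ne k}|G_l|$ determinants whose rows are unit vectors or differences of two unit vectors. Each is $0$ or $\pm1$, by the total unimodularity of incidence matrices.

Put $N=\prod_k|G_k|$. There are at most $T$ groups, so (8) and Lemma 2 yield

$$|u(a^+)-u(a^-)|\le N\sum_k\frac{|\beta_k|}{|G_k|}\le(T+1)N .$$

The same bound holds for $v$. By (7) and Lemma 2, $|d(a)|\le(T+2)N$.

Suppose that $j\ge1$ times are unsaturated. The set $F$ has at most $K-1$ points at each time, so $N\le j(K-1)^{T-j+1}$. Since $j\le2^{j-1}\le(K-1)^{j-1}$, this is at most $(K-1)^T$. Lemma 1 completes the proof. **Q.E.D.**

### 4.3 A lower bound with the same base

All our examples are built from one kind of chain. Take $\ell$ cells, called *lanes*, and choose a partition of the lanes for each $t<T$. The *reference chain* starts uniformly. Between $t$ and $t+1$ it moves to a uniformly chosen lane of its current block. Its distribution is uniform at every time. Its paths of positive probability are called *reference paths*.

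For a vector $\varphi$ on the points of the lanes, put $x_t(i)=\sum_{\tau\le t}\varphi(i,\tau)$ and $x_0=0$. Call $\varphi$ *balanced* if $x_t$ is constant on each block of the partition at time $t<T$, and $x_T$ is constant on all lanes.

**Lemma 4** *The sum $\varphi[\omega]$ is the same for all reference paths if and only if $\varphi$ is balanced.*

**Proof:** If $\varphi$ is balanced, induction shows that the sum along a reference path through time $t$ equals $x_t(\omega(t))$. The total is therefore the constant $x_T$.

Conversely, stationary paths are reference paths, so $x_T$ is constant. If $i$ and $j$ share a block at time $t$, consider the path that stays in $i$ through time $t$ and in $j$ afterwards. Its sum is $x_t(i)+x_T(j)-x_t(j)$. Hence $x_t(i)=x_t(j)$. **Q.E.D.**

From now on, let $q_t=1$ for odd $t$ and $q_t=2$ for even $t$.

**Theorem 3** *For $K,T\ge3$, $\ \Lambda(K,T)\ge(K-1)^{T-2}/K$. This holds even if we allow only positive targets and $\Phi(t)=1$ for all $t$.*

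**Proof:** Use $\ell=K$ lanes. For $2\le t\le T-2$, the blocks are $\{q_t\}$ and its complement. At the other times they are singletons. Let $S=\{2,\dots,T\}$, and let $F$ contain the following cells $F_t$ at time $t$:

$$F_1=\{1\},\qquad F_t=\mathbf K\setminus\{q_{t-1}\}\ \ (2\le t\le T-2),\qquad F_{T-1}=\mathbf K\setminus\{K\},\qquad F_T=\{q_{T-1},K\}.$$

We first show that exactly one balanced $d$ satisfies (5). Let $x_t$ be its cumulative sums, and put $s_t=x_t(q_t)-x_t(K)$. Then $s_1=1$.

Let $2\le t\le T-2$. The vector $x_{t-1}$ is constant except for a surplus $s_{t-1}$ in lane $q_{t-1}$, and $d(q_{t-1},t)=0$. Balance forces $d(i,t)=s_{t-1}$ for $i\ge3$. The zero sum at time $t$ then forces $d(q_t,t)=-(K-2)s_{t-1}$. Consequently

$$s_t=-(K-1)s_{t-1}.$$

Put $s=s_{T-2}$. At the last two times we need $d(\cdot,T-1)+d(\cdot,T)=s(\mathbf 1/K-e_{q_{T-2}})$. This determines $d(K,T)=-d(q_{T-1},T)=s/K$, and then all of $d(\cdot,T-1)$. The resulting vector is balanced and satisfies (5), and

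$$|d(q_{T-2},T-1)|=\frac{K-1}{K}\,|s|=\frac{(K-1)^{T-2}}{K}.\tag{9}$$

By Lemma 4, this is the only solution of (5) with zero variance under the reference chain. Hence the variance is positive definite on differences of solutions of (5). Its minimizer therefore depends continuously on the law of the path near the reference chain.

It remains to realize nearby laws as posteriors of regular plans. Replace each reference transition matrix $P_t$ by $P_t'=(1-\theta)P_t+(\theta/K)\mathbf 1\mathbf 1^{\top}$ with small $\theta>0$. Let $h_t\in\mathbb R^K$ have sum zero and be constant off $F_t$. On $F_t$, let it equal $\delta$ for $t=1$ and $2\delta$ for $t\ge2$. For sufficiently small $\delta>0$, the numbers

$$\bigl(P_t'(i,j)+h_t(i)+h_{t+1}(j)\bigr)/K$$

are positive. They are the joint probabilities at consecutive times of a Markov chain $\tilde\pi$ with marginals $\mathbf 1/K+h_t$.

Choose a plan $\varphi$ with support $F$ that spends $1/2$ at time 1 and 1 at every other time. Define the target by $\pi(\omega)\propto\tilde\pi(\omega)e^{\varphi[\omega]}$. The posterior is then $\tilde\pi$. Condition (3) holds for $M=T-1/2$, with $\eta=1/K+\delta$ and $\eta_t=1/K+2\delta$ for $t\ge2$.

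The inequalities in (3) are strict off $F$, and $1/K<\eta<\eta_t$ for $t\in S$. Hence the solution of (4) remains the unique optimal plan for all nearby totals. Every optimal family thus has the direction of $\varphi$ as its derivative at $M$. As $\theta,\delta\to0$, this direction tends to the vector $d$ above, and (9) gives the bound. **Q.E.D.**

Theorems 2 and 3 show that $\lim_{T\to\infty}\Lambda(K,T)^{1/T}=K-1$ for every $K\ge3$.

## 5. Examples with Large Oscillations

Theorem 3 gives a steep slope, but possibly only over a very short range of $M$. We now add one cell to the lanes and obtain changes as large as the local limit itself.

### 5.1 Prescribing the optimal plan

Fix a reference chain on $\ell$ lanes and finite local limits. Let $\Pi_M$ be the polytope of balanced feasible plans on the lanes with total $M$. Order the points of the lanes by time, and within each time in any chosen way. If $\Pi_M$ is nonempty, let $\varphi^\circ_M$ be its lexicographically smallest element.

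We use the following case of Theorem 10.5 of Schrijver[12]. Let $A$ have $n$ columns and entries $0,\pm1$, and suppose that $Au\le b$ is solvable. Then any vector that violates each inequality by at most $\xi$ lies within $n\cdot n!\,\xi$ of a solution in the maximum norm.

**Lemma 5** *There is a positive target on $K=\ell+1$ cells with the following property: whenever $\Pi_M\neq\emptyset$, every optimal plan $\varphi$ of $P_M$ satisfies $\|\varphi-\varphi^\circ_M\|_\infty\le0.01$. Its probabilities are rational and can be computed in time polynomial in $K$, $T$ and $\bar\Phi$.*

**Proof:** Put $n=KT$, and let $\gamma$ be a power of $1/2$ of polynomial length with $\gamma\le e^{-2\bar\Phi}/(4n\cdot n!)$. For small $\varepsilon>0$, define the target by these weights.

- The initial weight is $1/\ell$ for each lane and $\varepsilon/\ell$ for cell $K$.
- A move of the reference chain has its reference probability as weight.
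- A move from lane 1 to cell $K$, arriving before time $T$, has weight $\varepsilon$.
- If $(j,t)$ is the $k$-th point in the order and $t<T$, the move from cell $K$ at time $t$ to lane $j$ has weight $\gamma^k$.
- Every other move has weight $\varepsilon^2$.

Up to a constant factor, $Q=Q_0+\varepsilon Q_1+Q_2$. Here $Q_0$ comes from the reference paths. The term $\varepsilon Q_1$ comes from paths with one visit to cell $K$ and no move of the last kind. The remainder satisfies $0\le Q_2\le K^T\varepsilon^2$.

Put $\mu=M/\ell$. By Lemma 4, $\Pi_M$ is described by $\varphi\ge0$, (2), and the equations $\varphi[\omega]=\mu$ for reference paths. These conditions force zero effort in cell $K$. On $\Pi_M$ we have $Q_0=e^{-\mu}$ and

$$Q_1=\frac{e^{-\mu}}{\ell}H,\qquad H(\varphi)\equiv\sum_k\gamma^ke^{L_k(\varphi)},\qquad L_k(\varphi)\equiv x_t(j)-x_{t-1}(1),$$

where $(j,t)$ is the $k$-th point and $t<T$. Note that $L_k(\varphi)$ equals $\varphi(j,t)$ plus terms from earlier times.

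Below, $\Gamma$ denotes various positive numbers bounded by $2^{\mathrm{poly}(K,T,\bar\Phi)}$ and independent of $\varepsilon$ and $M$. We first show that

$$H(\psi)-H(\varphi^\circ_M)\ge\|\psi-\varphi^\circ_M\|_\infty/\Gamma,\qquad\psi\in\Pi_M.\tag{10}$$

The plan $\varphi_M^\circ$ is a vertex of $\Pi_M$. By Cramer's rule, its cone of feasible directions is generated by nonzero integer vectors $g$ with $\|g\|_\infty\le n!$. The first nonzero entry of such a $g$ is positive, by lexicographic minimality. It occurs before time $T$, because the earlier efforts determine a plan in $\Pi_M$.

Say it is the $k$-th entry. Then $L_i(g)=0$ for $i<k$, $L_k(g)\ge1$, and $|L_i(g)|\le n\cdot n!$ for all $i$. Since $|L_i(\varphi_M^\circ)|\le\bar\Phi$, the derivative of $H$ along $g$ is at least

$$\gamma^ke^{-\bar\Phi}-2\gamma^{k+1}e^{\bar\Phi}\,n\cdot n!\ \ge\ \gamma^ne^{-\bar\Phi}/2 .$$

The convexity of $H$ now gives (10).

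Next let $\varphi$ be optimal, and let $\mathrm E_0$ refer to the reference chain. We have $\mathrm E_0\varphi[X]\le\mu$ and $0\le\varphi[X]\le\bar\Phi$. Taylor's formula gives

$$Q_0(\varphi)-e^{-\mu}\ge\tfrac12e^{-\bar\Phi}\,\mathrm E_0(\varphi[X]-\mu)^2\ge0.\tag{11}$$

From $Q(\varphi)\le Q(\varphi_M^\circ)$ we therefore obtain both

$$Q_0(\varphi)-e^{-\mu}\le\Gamma\varepsilon\qquad\text{and}\qquad Q_1(\varphi)-Q_1(\varphi_M^\circ)\le\Gamma\varepsilon .$$

Every reference path has probability at least $K^{-T}$. By (11), $\varphi$ violates each equation of $\Pi_M$ by at most $\Gamma\sqrt\varepsilon$. The cited theorem gives $\psi\in\Pi_M$ within $\Gamma\sqrt\varepsilon$ of $\varphi$.

Since $Q_1$ is $\Gamma$-Lipschitz on nonnegative plans, $Q_1(\psi)-Q_1(\varphi_M^\circ)\le\Gamma\sqrt\varepsilon$. By (10), $\|\varphi-\varphi_M^\circ\|_\infty\le\Gamma\sqrt\varepsilon$. Thus a rational $\varepsilon$ of polynomial length suffices. **Q.E.D.**

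The plan $\varphi^\circ_M$ can be programmed. Take $\Phi(1)=1$ and $M=\bar\Phi-1+\sigma$ with $0\le\sigma\le1$. At time 1, use singleton blocks and put lane 1 last in the order. The intended effort at time 1 is $\sigma$ in lane 1 and zero elsewhere. Each of the following times carries one of two instructions, which act on the current cumulative efforts $x$.

- **Add$(k;c)$.** The limit is $c$, the blocks are singletons, and lane $k$ is last. Lane $k$ receives $c$.
- **Tie$(i,j,k;c)$**, used when $|x(i)-x(j)|\le c$. The limit is $c$, the only nontrivial block is $\{i,j\}$, and a third lane $k$ is last. The lower of $x(i),x(j)$ is raised to the higher. Lane $k$ receives the remainder $c-|x(i)-x(j)|$.

Suppose that these efforts can be completed to a member of $\Pi_M$ during some final times. Then $\varphi_M^\circ$ follows the program. Indeed, time 1 must receive at least $\sigma$, so the stated choice there is lexicographically least. It forces all later times to be saturated. Each instruction then gives every lane other than $k$ the least effort that balance permits.

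### 5.2 An example with four cells

Let $\mathrm{Fib}_n$ be the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 4** *Let $T\ge4$ and $\Phi(t)=1$ for all $t$. There is a positive target on four cells, with rational probabilities of length polynomial in $T$, for which the range $T-1\le M\le T$ contains $\mathrm{Fib}_{T-3}$ intervals with disjoint interiors and the following properties.*

- (i) *At one end of each interval, every optimal plan has $\varphi(3,T-2)\ge0.99$.*
- (ii) *At the other end, every optimal plan has $\varphi(q_{T-2},T-2)\ge0.99$.*
- (iii) *One of the intervals has length $2^{4-T}$.*

**Proof:** Use three lanes and the instruction Tie$(q_{t-1},3,q_t;1)$ at each time $2\le t\le T-2$. Put $s_t=x_t(q_t)-x_t(3)$, so that $s_1=\sigma$.

Before time $t$, lanes $q_t$ and 3 have equal cumulative effort, and lane $q_{t-1}$ exceeds them by $s=s_{t-1}$. The efforts at time $t$ are therefore

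$$\varphi(3,t)=\max(s,0),\qquad\varphi(q_{t-1},t)=\max(-s,0),\qquad\varphi(q_t,t)=1-|s|.\tag{12}$$

Hence $s_t=f(s_{t-1})$, where

$$f(s)=\min(1+s,\ 1-2s).$$

The function $f$ maps $[-1,1]$ to itself, so every instruction is applicable.

Use singleton blocks at time $T-1$, and put $s=s_{T-2}$. At each of the last two times, give $(1-s)/3$ to lane $q_{T-2}$ and $(2+s)/6$ to each other lane. This completes a member of $\Pi_M$, so $\varphi_M^\circ$ satisfies (12).

Let $I=[0,1]$ and $J=[-1,0]$. The function $f$ maps $I$ linearly onto $I\cup J$, and $J$ linearly onto $I$. By induction, $I$ contains $\mathrm{Fib}_{k+1}$ intervals with disjoint interiors that the $k$-th iterate of $f$ maps linearly onto $I$. The one whose iterates all stay in $I$ has length $2^{-k}$.

Take $k=T-4$. At the ends of these intervals, $s_{T-3}$ equals 1 and 0. Now apply (12) with $t=T-2$, and Lemma 5. **Q.E.D.**

In this example the multiplier $\lambda$ is nonincreasing in $M$ and lies in $[0,1]$. On one of the intervals it changes by at most $1/\mathrm{Fib}_{T-3}$. Thus knowing $\lambda$ to $o(T)$ binary places does not locate the optimal plan even roughly.

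### 5.3 Computational hardness

A planner who does not yet know $M$ may ask how much effort a given point could require. This question is hard even to approximate.

**Theorem 5** *There is a constant $K_0$ for which the following problem is NP-hard. Given a positive target on $K_0$ cells with rational probabilities, finite rational local limits and a point $a$, distinguish between these cases:*

- (a) *for some $M\in[\bar\Phi-1,\bar\Phi]$, every optimal plan has $\varphi(a)\ge0.99$;*
- (b) *for every such $M$, every optimal plan has $\varphi(a)\le0.01$.*

**Proof:** Reserve one lane as the origin, two as scratch lanes and one as a dump. The remaining lanes are registers, and lane 1 is among them. The *value* of a lane is its cumulative effort minus that of the origin. Suppose that, between operations, register and scratch values lie in $[-C,C]$ for a constant $C$. Each of the following operations then takes a bounded number of instructions.

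- *Adding a bounded rational constant.* Use Add on the lane if the constant is positive, and on all other lanes if it is negative.
- *Copying lane $i$ to lane $j$.* Subtract $2C$ from $j$, and then use Tie$(i,j,\text{dump};4C)$.
- *Taking a maximum.* Copy the operands to the scratch lanes and tie these, sending the remainder to the dump.
- *Replacing $u$ by $u-|v-w|$.* Copy $v$ and $w$ to the scratch lanes. Tie these with limit $4C$, sending the remainder to $u$, and then subtract $4C$ from $u$.

Taking for $w$ a constant below the range of $v$ gives differences, and hence sums and minima. We can therefore run any calculation made of these operations that uses a bounded number of registers and bounded values.

We reduce from Subset Sum. Its input consists of positive integers $w_1,\dots,w_n$ and $W\le\sum_jw_j$. Choose $\theta=2^{-m}$, with $m$ polynomially bounded, so that $\theta\sum_jw_j\le2^{-n-1}$. Starting from $s_1=\sigma$, compute

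$$s_{j+1}=1-|2s_j-1|,\qquad z_j=\min\bigl(\theta w_j,\ \max(0,s_j-\tfrac12)\bigr),$$

$$E=\Bigl|\sum_jz_j-\theta W\Bigr|+\sum_j\min(z_j,\ \theta w_j-z_j).$$

Only the current $s_j$ and two running sums must be kept from one $j$ to the next. All values are bounded by an absolute constant.

If no subset has sum $W$, round each $z_j$ to the nearer of $0$ and $\theta w_j$. The rounded sum differs from $\theta W$ by at least $\theta$. Hence $E\ge\theta$ for every $\sigma$.

If a subset has sum $W$, set $s_{n+1}=1/2$ and work backward by $s_j=\frac12\pm\frac12(1-s_{j+1})$. Take the plus sign exactly for the members of the subset. Then $s_j$ is an odd multiple of $2^{j-n-2}$ in $(0,1)$, so $|s_j-\frac12|\ge2^{-n-1}\ge\theta w_j$ for $j\le n$. The input $\sigma=s_1$ therefore gives $E=0$.

Next apply $E\leftarrow\min(1,2E)$ a total of $m$ times. Now $E=1$ for all $\sigma$ if there is no solution, and $E=0$ for some $\sigma$ if there is one. Tie the lane of $E$ to a lane of value 1. At this step the lane of $E$ receives effort $1-E$, and we let $a$ be this point.

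Finally, append one time whose limit is $\ell$ times the sum of all earlier limits. At that time every lane can be raised to $M/\ell$, which completes a member of $\Pi_M$. The number of lanes is constant, and $T$ and $\bar\Phi$ are polynomially bounded. Lemma 5 completes the reduction. **Q.E.D.**

## 6. Conclusions

For a Markovian target with common detectability, the local limits decide whether the optimal plan is stable. Without them, a change in the total need not move the effort at any point by more than the change itself. With them and $K\ge3$, the worst amplification is $(K-1)^T$ up to a factor polynomial in $K$ and $T$. A nondecreasing optimal family always exists for two cells. It need not exist for three, since such a family would be 1-Lipschitz for a positive target.

The instability concerns the location of the optimum. The optimal detection probability remains concave and 1-Lipschitz in $M$, and our examples use very small transition probabilities. The upper bounds are proved only for a common detectability and without pointwise limits. We have not determined the exact polynomial factor in $\Lambda(K,T)$, nor whether three cells suffice for the oscillations of Theorem 4.

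## References

- [1] A. Ben-Tal and M. Teboulle: A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, **139**(1990) 165–170.
- [2] S.S. Brown: Optimal search for a moving target in discrete time and space. *Operations Research*, **28**(1980) 1275–1289.
- [3] Y. Disser and M. Skutella: The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, **15**(2019) Article 5.
- [4] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani: Least angle regression. *Annals of Statistics*, **32**(2004) 407–499.
- [5] B. Gärtner, M. Jaggi and C. Maria: An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.
- [6] F. Granot and A.F. Veinott, Jr.: Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, **10**(1985) 471–497.
- [7] R. Hohzaki and K. Iida: A concave maximization problem with double layers of constraints on the total amount of resources. *Journal of the Operations Research Society of Japan*, **43**(2000) 109–127.
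- [8] A. Itai: Two-commodity flow. *Journal of the ACM*, **25**(1978) 596–611.
- [9] V. Klee and G.J. Minty: How good is the simplex algorithm? In O. Shisha (ed.): *Inequalities III* (Academic Press, New York, 1972) 159–175.
- [10] B.O. Koopman: The theory of search III: The optimum distribution of searching effort. *Operations Research*, **5**(1957) 613–626.
- [11] J. Mairal and B. Yu: Complexity analysis of the Lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning* (2012). arXiv:1205.0079.
- [12] A. Schrijver: *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).
- [13] L.D. Stone: *Theory of Optimal Search* (Academic Press, New York, 1975).
- [14] A.R. Washburn: Search for a moving target: The FAB algorithm. *Operations Research*, **31**(1983) 739–751.
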